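# A Short Proof of Strong Convergence for Two Algorithms for a System of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Chang, and Liu proposed an implicit and an explicit algorithm for a solvable system of variational inequalities with inverse-strongly accretive operators in a uniformly convex and 2-uniformly smooth Banach space. We derive the strong convergence of both from one lemma on weighted means. The proof for the explicit algorithm needs neither the convergence of an implicit path nor a preliminary proof of asymptotic regularity. The original statements are false as printed, and we prove them with three corrections: the operator $B-F$ that selects the solution is strongly accretive, the implicit parameter is small, and the explicit parameters satisfy $\sum\alpha_n(1-\beta_n)=\infty$. The corrected convergence theorems cover every case to which the original arguments apply, and examples show that none of the corrections can be omitted.

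## 1. Introduction

Let $C$ be a nonempty closed convex subset of a smooth real Banach space $E$, and let $j:E\to E^*$ be the normalized duality mapping. Given $A_1,\dots,A_N:C\to E$ and $\lambda_1,\dots,\lambda_N>0$, consider the problem of finding $x_1^*,\dots,x_N^*\in C$ such that, with $x_{N+1}^*=x_1^*$,

$$
\langle \lambda_iA_ix_{i+1}^*+x_i^*-x_{i+1}^*,\,j(x-x_i^*)\rangle\ge0,\qquad x\in C,\quad i=1,\dots,N. \tag{1.1}
$$

Two special cases preceded the general problem.

(I) For $N=2$ in a Hilbert space, (1.1) is the system of Ceng, Wang, and Yao [2], which extends that of Verma [3].

(II) For $N=1$, it is the Banach space variational inequality of Aoyama, Iiduka, and Takahashi [4].

Suppose that $\Pi_C$ is a sunny nonexpansive retraction of $E$ onto $C$. The first components of the solutions of (1.1) then form the fixed point set $\Omega$ of

$$
Q=\Pi_C(I-\lambda_1A_1)\cdots\Pi_C(I-\lambda_NA_N); \tag{1.2}
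$$

see [1]. This fact only motivates the convergence theorems, which are stated in terms of $\Omega$.

Following Yao et al. [5] (see also Wang [6]), Zhu, Chang, and Liu [1] took two strongly positive bounded linear operators $B,F$ with coefficients $\alpha>\rho>0$. Writing $G=B-F$, their algorithms are

$$
x_t=\Pi_C(I-tG)Qx_t,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)\Pi_C(I-\alpha_nG)Qx_n. \tag{1.3}
$$

These are variants of Yamada's hybrid steepest descent method [7]. The main results of [1], Theorems 3.3 and 3.5, assert strong convergence to the unique solution of

$$
\tilde x\in\Omega,\qquad \langle G\tilde x,j(z-\tilde x)\rangle\ge0\quad\text{for all }z\in\Omega. \tag{1.4}
$$

Read literally, those statements are false (Remark 3.6). We correct them as follows.

1. The proofs in [1] use $\rho$ as an upper bound for $F$, although it is defined as a lower bound. They rely on the resulting strong accretivity of $G$ with constant $\alpha-\rho$; see [1, (3.3), (3.21)]. We assume only that $G$ is Lipschitz and strongly accretive.
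2. The condition $\limsup\beta_n\le1$ is printed, but the proof uses $\limsup\beta_n<1$, together with $\sum\alpha_n=\infty$. We replace these by the weaker condition $\sum\alpha_n(1-\beta_n)=\infty$.
3. The point $x_t$ need not exist for every $t\in(0,1)$. We define it for small $t$, which does not affect an assertion about $t\to0^+$.

The arguments of [1] also use the estimate $\|I-tB\|\le1-t\alpha$ and, after (3.15) and in (3.43) there, weak sequential continuity of $j$. Neither is among the stated hypotheses, and we need neither.

Convergence without weak continuity of $j$ is known for related methods; see Suzuki [8], Colao et al. [9], Song and Wang [10], and, for systems, Imnang [11]. For an explicit method, the shortest route known to us has four stages.

- Construct the limit by proving that an implicit path converges, as in Reich's theorem [12].
- Prove $x_n-Qx_n\to0$, for instance by Suzuki's lemma [13], or prove it along suitable indices by Maingé's case distinction [14].
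- Compare the iterates with the implicit path through a double limit, following Shioji and Takahashi [15].
- Apply a lemma on perturbed recursive inequalities [16].

The aim of this paper is to replace that chain by a single minimization argument, applied to the iterates themselves. We average them with the weights that the recursion supplies. One scalar inequality $e_{n+1}\le(1-\theta_n)e_n$ then gives both hypotheses of Lemma 2.3, which constructs the limit and proves convergence to it. The implicit theorem is the case in which no averaging is needed. Beyond textbook facts, we quote only the two norm inequalities that express the assumptions on $E$. We do use uniform convexity, which is assumed in [1] but not in [8–10].

Several ingredients are borrowed. Finding a fixed point as an asymptotic center is due to Edelstein [17]. Perturbing such a center is the idea behind Reich's theorem, and the version with upper limits is due to Morales [18]; see the account in [19, Section 3]. That argument is the closest antecedent of Lemma 2.3. Controlling the residual of a Mann step by uniform convexity is classical [20], and our weights are those obtained by unrolling the recursion in [16]. Our contribution is to take the center with respect to these weights, which removes the implicit path from the proof for the explicit method.

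## 2. Preliminaries

Recall that $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$ and $j(-x)=-j(x)$. The space $E$ is *2-uniformly smooth* if its modulus of smoothness is $O(\tau^2)$. In that case $j$ is single valued and norm-to-norm continuous. A uniformly convex Banach space is reflexive, so every continuous convex coercive function on it attains its minimum.

**Lemma 2.1** (see [21]). *If $E$ is 2-uniformly smooth, there is a constant $K>0$ such that*

$$
\|u+v\|^2\le\|u\|^2+2\langle v,j(u)\rangle+2K^2\|v\|^2,\qquad u,v\in E. \tag{2.1}
$$

*If $E$ is uniformly convex and $R>0$, there is a continuous, strictly increasing, convex function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that*

$$
\|\beta u+(1-\beta)v\|^2\le\beta\|u\|^2+(1-\beta)\|v\|^2-\beta(1-\beta)g(\|u-v\|) \tag{2.2}
$$

*whenever $\|u\|,\|v\|\le R$ and $\beta\in[0,1]$.*

The following hypotheses are used in all our results.

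**(H1)** $E$ is uniformly convex and 2-uniformly smooth, with $K$ as in (2.1), and $\Pi_C$ is a nonexpansive retraction of $E$ onto the nonempty closed convex set $C$.

**(H2)** Each $A_i:C\to E$ is $\gamma_i$-inverse-strongly accretive, that is,

$$
\langle A_ix-A_ix',j(x-x')\rangle\ge\gamma_i\|A_ix-A_ix'\|^2,\qquad x,x'\in C.
$$

Moreover, $0<\lambda_i\le\gamma_i/K^2$, and the fixed point set $\Omega$ of the mapping $Q$ in (1.2) is nonempty.

**(H3)** $G:C\to E$ is $L$-Lipschitz and $\eta$-strongly accretive for some $L,\eta>0$. The latter means that

$$
\langle Gx-Gx',j(x-x')\rangle\ge\eta\|x-x'\|^2,\qquad x,x'\in C.
$$

The case treated in [1] is $G=B-F$, $\eta=\alpha-\rho$. Put $t_0=\min\{1/\eta,\ \eta/(2K^2L^2)\}$, and for $t\ge0$, $y\in C$, and $z\in\Omega$ define

$$
W_t=\Pi_C(I-tG)Q,\qquad H_z(y)=2\langle Gy,j(y-z)\rangle-\eta\|y-z\|^2.
$$

Each $H_z$ is continuous, and is bounded on bounded subsets of $C$.

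**Lemma 2.2.** *Assume (H1)–(H3), and let $0\le t\le t_0$. Then $Q$ is nonexpansive and $W_t$ is $(1-\eta t/2)$-Lipschitz. For $x\in C$, $y=Qx$, and $z\in\Omega$,*

$$
\|W_tx-y\|\le t\|Gy\|, \tag{2.3}
$$

$$
\|W_tx-z\|\le(1-\eta t/2)\|x-z\|+t\|Gz\|, \tag{2.4}
$$

$$
\|W_tx-z\|^2\le(1-\eta t)\|x-z\|^2-tH_z(y)+2K^2t^2\|Gy\|^2. \tag{2.5}
$$

*Proof.* By (2.1), for $x,x'\in C$,

$$
\begin{aligned}
\|(I-\lambda_iA_i)x-(I-\lambda_iA_i)x'\|^2&\le\|x-x'\|^2-2\lambda_i(\gamma_i-K^2\lambda_i)\|A_ix-A_ix'\|^2,\\
\|(I-tG)x-(I-tG)x'\|^2&\le(1-2\eta t+2K^2L^2t^2)\|x-x'\|^2.
\end{aligned}
$$

The last coefficient is at most $1-\eta t\le(1-\eta t/2)^2$, so both Lipschitz assertions follow. Since $y=\Pi_Cy$, we have (2.3). In particular $\|W_tz-z\|\le t\|Gz\|$, which gives (2.4). Finally, (2.1) yields

$$
\|W_tx-z\|^2\le\|y-z-tGy\|^2\le(1-\eta t)\|y-z\|^2-tH_z(y)+2K^2t^2\|Gy\|^2,
$$

and $\|y-z\|\le\|x-z\|$ gives (2.5). □

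By a *sequence of means* we understand functionals on real sequences of the form

$$
M_n[c_k]=\sum_{k=0}^nw_{nk}c_k,\qquad w_{nk}\ge0,\quad\sum_{k=0}^nw_{nk}=1.
$$

The letter $k$ inside the brackets is always the summation index.

**Lemma 2.3.** *Assume (H1)–(H3). Let $\{x_n\}\subset C$ be bounded and put $y_n=Qx_n$. Suppose that a sequence of means satisfies*

(a) $M_n[\|x_k-y_k\|]\to0$;

(b) $\limsup_{n\to\infty}\big(\eta\|x_n-z\|^2+M_n[H_z(y_k)]\big)\le0$ *for every $z\in\Omega$.*

*Then (1.4) has exactly one solution, and $\{x_n\}$ converges strongly to it.*

*Proof.* Define

$$
\varphi(u)=\limsup_{n\to\infty}M_n[\|y_k-u\|^2],\qquad u\in E.
$$

Since $\{y_k\}$ is bounded, this convex function is continuous and coercive. Let $p$ be a minimizer. It is the only one, because (2.2), with $R$ large enough, gives

$$
\varphi\Big(\frac{p+u}2\Big)\le\frac{\varphi(p)+\varphi(u)}2-\frac14g(\|p-u\|).
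$$

(I) *The point $p$ lies in $\Omega$.* As $y_k=Q\Pi_Cx_k$, we have

$$
\|y_k-Q\Pi_Cp\|\le\|x_k-p\|\le\|y_k-p\|+\|x_k-y_k\|.
$$

Squaring, averaging, and using (a) and boundedness, we get $\varphi(Q\Pi_Cp)\le\varphi(p)$. Hence $p=Q\Pi_Cp\in C$, and so $p=Qp$.

(II) *The minimum is zero.* Strong accretivity gives $2\langle Gp,j(y-p)\rangle\le H_p(y)-\eta\|y-p\|^2$ for $y\in C$. Thus, for $0<s<1/\eta$, (2.1) implies

$$
\|y_k-p+sGp\|^2\le(1-\eta s)\|y_k-p\|^2+sH_p(y_k)+2K^2s^2\|Gp\|^2.
$$

By (b), $\limsup_nM_n[H_p(y_k)]\le0$. Therefore

$$
\varphi(p)\le\varphi(p-sGp)\le(1-\eta s)\varphi(p)+2K^2s^2\|Gp\|^2.
$$

So $\eta\varphi(p)\le2K^2s\|Gp\|^2$, and letting $s\to0$ gives $\varphi(p)=0$.

(III) *The sequence converges to $p$, and $p$ solves (1.4).* Fix $z\in\Omega$ and $\varepsilon>0$. Since $H_z$ is continuous at $p$ and bounded on $\{y_k\}$, there is a constant $c$ with

$$
|H_z(y_k)-H_z(p)|\le\varepsilon+c\|y_k-p\|^2\quad\text{for all }k.
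$$

By (II), it follows that $M_n[H_z(y_k)]\to H_z(p)$. Hence (b) becomes

$$
\eta\limsup_{n\to\infty}\|x_n-z\|^2\le\eta\|p-z\|^2+2\langle Gp,j(z-p)\rangle,\qquad z\in\Omega. \tag{2.6}
$$

Taking $z=p$ shows that $x_n\to p$. Then (2.6) reduces to $\langle Gp,j(z-p)\rangle\ge0$, which is (1.4). If $q$ is another solution, adding the inequalities for $p$ and $q$ gives $\eta\|p-q\|^2\le\langle Gp-Gq,j(p-q)\rangle\le0$. □

## 3. Main Results

It remains to choose means satisfying (a) and (b) for each algorithm.

*Algorithm 3.1.* Under (H1)–(H3), for $0<t\le t_0$ let $x_t\in C$ satisfy

$$
x_t=\Pi_C(I-tG)Qx_t. \tag{3.1}
$$

*Remark 3.2.* By Lemma 2.2, $W_t$ is a contraction of $C$, so $x_t$ exists and is unique. If $G=B-F$ and the additional estimates $\|F\|\le\rho$ and $\|I-tB\|\le1-t\alpha$ used in [1] hold for all $t\in(0,1)$, the same is true on that whole interval, since $W_t$ is then $(1-(\alpha-\rho)t)$-Lipschitz.

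**Theorem 3.3.** *Assume (H1)–(H3). Then (1.4) has a unique solution $\tilde x$, and the net defined by (3.1) for $0<t\le t_0$ converges strongly to $\tilde x$ as $t\to0^+$.*

*Proof.* Let $t_n\to0$ in $(0,t_0]$. Put $x_n=x_{t_n}$, $y_n=Qx_n$, and $M_n[c_k]=c_n$. For $z\in\Omega$, (2.4) gives $\|x_n-z\|\le2\|Gz\|/\eta$, so $\{x_n\}$ and $\{Gy_n\}$ are bounded. By (2.3) and (2.5),

$$
\|x_n-y_n\|\le t_n\|Gy_n\|,\qquad \eta\|x_n-z\|^2+H_z(y_n)\le2K^2t_n\|Gy_n\|^2.
$$

Thus Lemma 2.3 applies, and $x_{t_n}\to\tilde x$ for every such sequence $\{t_n\}$. □

We turn to the explicit method. Its proof does not use Theorem 3.3.

*Algorithm 3.4.* Under (H1)–(H3), choose $x_0\in C$ and sequences $\{\alpha_n\},\{\beta_n\}\subset[0,1]$, and set

$$
x_{n+1}=\beta_nx_n+(1-\beta_n)\Pi_C(I-\alpha_nG)Qx_n,\qquad n\ge0. \tag{3.2}
$$

**Theorem 3.5.** *Assume (H1)–(H3), and suppose that*

$$
\alpha_n\to0,\qquad\liminf_{n\to\infty}\beta_n>0,\qquad\sum_{n=0}^\infty\alpha_n(1-\beta_n)=\infty. \tag{3.3}
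$$

*Then the sequence (3.2) converges strongly to the unique solution of (1.4). In particular, this holds if $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<\liminf\beta_n\le\limsup\beta_n<1$.*

*Proof.* After discarding finitely many terms, we may assume that $\alpha_n\le t_0$ for all $n$. Put

$$
y_n=Qx_n,\qquad v_n=W_{\alpha_n}x_n,\qquad\theta_n=\eta\alpha_n(1-\beta_n)\in[0,1],
$$

and define means by

$$
M_0[c_k]=c_0,\qquad M_{n+1}[c_k]=(1-\theta_n)M_n[c_k]+\theta_nc_n. \tag{3.4}
$$

Since $\sum\theta_n=\infty$, we have $\prod_{n\ge m}(1-\theta_n)=0$ for every $m$. The weight of each fixed index therefore tends to zero, and so $M_n[\alpha_k]\to0$.

Fix $z\in\Omega$. By (2.4) and induction,

$$
\|x_n-z\|,\ \|v_n-z\|\le R:=1+\max\{\|x_0-z\|,\ 2\|Gz\|/\eta\}.
$$

Take $g$ as in (2.2) for this $R$, and put $r_n=g(\|x_n-v_n\|)$ and $D=2K^2\sup_n\|Gy_n\|^2<\infty$.

Let $\Lambda\ge0$ be arbitrary. For all large $n$ we have $\beta_n\ge\Lambda\alpha_n$, and then (2.2) and (2.5) give

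$$
\begin{aligned}
\|x_{n+1}-z\|^2&\le\beta_n\|x_n-z\|^2+(1-\beta_n)\|v_n-z\|^2-\beta_n(1-\beta_n)r_n\\
&\le(1-\theta_n)\|x_n-z\|^2-\frac{\theta_n}{\eta}\big(H_z(y_n)+\Lambda r_n-D\alpha_n\big).
\end{aligned}
$$

By (3.4), this says that the numbers

$$
e_n=\eta\|x_n-z\|^2+M_n[H_z(y_k)+\Lambda r_k-D\alpha_k]
$$

satisfy $e_{n+1}\le(1-\theta_n)e_n$ for all large $n$. Hence $\limsup e_n\le0$, that is,

$$
\limsup_{n\to\infty}\big(\eta\|x_n-z\|^2+M_n[H_z(y_k)]+\Lambda M_n[r_k]\big)\le0. \tag{3.5}
$$

With $\Lambda=0$, this is condition (b) of Lemma 2.3.

Inequality (3.5) also gives $\Lambda\limsup_nM_n[r_k]\le\sup_k|H_z(y_k)|<\infty$ for every $\Lambda$, so $M_n[r_k]\to0$. By convexity, $g(M_n[\|x_k-v_k\|])\le M_n[r_k]$, and thus $M_n[\|x_k-v_k\|]\to0$. Since $\|v_k-y_k\|\le\alpha_k\|Gy_k\|$ by (2.3), and $M_n[\alpha_k]\to0$, condition (a) follows. Lemma 2.3 now gives the result. □

*Remark 3.6.* The following examples show that none of the three corrections in Section 1 can be omitted. Each satisfies the printed hypotheses of [1] on the space and the operators, with $N=1$ and $C=E$ a Euclidean space.

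(1) Let $E=\mathbb R^3$, $A_1=0$, $B=I$, and $F=\operatorname{diag}(1/2,1,2)$, so that $\alpha=1$ and $\rho=1/2$. Every point of the second coordinate axis solves (1.4), so uniqueness fails. For $x_0=(0,0,1)$, $\alpha_n=1/(n+1)$, and $\beta_n=1/2$, we also have $\|x_n\|=\prod_{k<n}(1+\alpha_k/2)\to\infty$.

(2) Let $E=\mathbb R$, $A_1=0$, $B=I$, $F=I/2$, and $x_0=1$. The solution of (1.4) is $0$, while

$$
x_n=\prod_{k<n}\big(1-\tfrac12\alpha_k(1-\beta_k)\big).
$$

This tends to $0$ exactly when the series in (3.3) diverges. Thus, among the parameter sequences allowed in [1], Theorem 3.5 covers all those for which the conclusion can hold in general.

(3) Let $E=\mathbb R$, for which the best constant in (2.1) is given by $K^2=1/2$. Take $A_1x=x-1$, $\gamma_1=1$, $\lambda_1=3/2$, $B=5I$, and $F=I$. Then $Qx=(3-x)/2$ and $W_{3/4}x=x-3$, so the implicit equation has no solution at $t=3/4$.
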